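# How large can a sample with affine marginals be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naiman and Torcaso studied schemes for drawing $n$ of $N$ individuals without replacement in which the bivariate marginals are affine in the selection probabilities $p_u$. They gave a sufficient condition for such a scheme to exist. We ask when one actually exists. For $2\le n\le N-2$ and $np_u\le1$, a harmonic mean inequality is necessary, and it becomes sufficient once the deviations $h_u=Np_u-1$ are divided by five. For affine $k$-variate marginals, $2\le k\le n\le N/2$, we give an explicit criterion that is necessary and sufficient up to absolute constants. If $k$ is fixed and $\max|h_u|=o(\min\{1,\sum h_u^2\})$, the largest possible sample size is asymptotic to $N/(1+\zeta_k^2\sum h_u^2)$, where $\zeta_k$ is the largest zero of the probabilists' Hermite polynomial of degree $\lfloor k/2\rfloor+1$.

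## 1. Introduction.

The variance of the Horvitz–Thompson estimator depends on a sampling scheme only through its univariate and bivariate marginals. It is convenient to prescribe these, but there may be no scheme that meets the prescription.

Naiman and Torcaso [10] consider draws $I_1,\ldots,I_n$ without replacement from $\{1,\ldots,N\}$, each with distribution $\mathbf p$, and prescribe

$$P[I_i=u,I_j=v]=\frac1{N-2}\Big(p_u+p_v-\frac1{N-1}\Big),\qquad i\ne j,\ u\ne v.\tag{1}$$

Their comparisons with sampling with replacement concern every scheme satisfying (1). To exhibit one, they make the entire joint distribution affine. This is possible exactly when the $n$ smallest probabilities satisfy

$$p_{(1)}+\cdots+p_{(n)}\ge\frac{n-1}{N-1}.\tag{2}$$

When all $p_u\ge(n-1)/(n(N-1))$, the resulting design is that of Midzuno [9].

How large can $n$ be if we insist only on (1)? It can be far larger than (2) allows. Suppose that half the population has $Np_u=1+\varepsilon$ and half has $Np_u=1-\varepsilon$, where $\varepsilon\to0$ and $N\varepsilon^2\to\infty$. Condition (2) forces $n<1/\varepsilon$, while the true limit is asymptotic to $1/\varepsilon^2$. Requiring affine trivariate marginals costs asymptotically nothing, and requiring affine four-variate marginals divides the limit by three. We obtain such thresholds for general nearly uniform $\mathbf p$ in which no individual dominates, and we obtain thresholds up to absolute constants with no asymptotic assumption.

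Designs with preassigned joint inclusion probabilities have been studied by Sinha [14], Herzel [6], Gabler and Schweigkoffer [3], and Bondesson [2]. In general, existence is a linear feasibility problem in $\binom Nn$ unknowns. We know of no earlier determination of the range of sample sizes for (1).

Several of our tools come from neighboring subjects. Liggett, Steif and Tóth [8] use duality with nonnegative polynomials to study extensions of exchangeable binary sequences, which corresponds to having two distinct values of $p_u$. For $k$-wise independent bits, the same duality is combined with the classical moment problem in [1] and with hypercontractivity in [12]. Here the $p_u$ may all differ and $n/N$ may be arbitrarily small. We deal with this by pairing the sample with a second, disjoint sample.

Section 2 puts the existence problem in dual form, and Section 3 develops the pairing argument. Section 4 contains the results for finite $N$, and Section 5 the sharp thresholds. Section 6 gives an exact algorithm for (1) that reaches sample sizes of order $1/\varepsilon^2$. Section 7 concludes.

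## 2. Preliminaries on affine marginals

Let $f=n/N$, let $\mathbf p^{(0)}$ be the uniform probability vector, and put

$$h_u=Np_u-1,\qquad a_u=\frac{N-1}{N-n}\,h_u,\qquad w=f\,\frac{N-1}{N-n}.$$

For a vector $y$ and a set $F$, write $y(F)=\sum_{u\in F}y_u$. The symbol $E$ refers to a simple random sample $S$ of size $n$. If $\sum y_u=0$, then

$$E[y(S)z(S)]=f\,\frac{N-n}{N-1}\sum_u y_uz_u.\tag{3}$$

In particular, $\ell=a(S)$ has mean zero and variance

$$\rho^2=w\sum_u h_u^2 .$$

**Terminology.** For $2\le k\le n<N$, let $\mathcal D^k_{N,n}(\mathbf p)$ be the set of distributions of distinct draws $I_1,\ldots,I_n$ such that any $k$ of the draws take distinct values $u_1,\ldots,u_k$ with probability

$$\frac{(N-k)!}{N!}\Big(1+\frac{N-1}{N-k}\sum_{j=1}^k h_{u_j}\Big).\tag{4}$$

This is the affine distribution of [10], rewritten in terms of $h$. For $k=2$ it is (1), and $\mathcal D^2_{N,n}$ is their class $\mathcal D_{N,n}$. Discarding draws shows that existence for one sample size implies existence for all smaller sizes down to $k$.

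A function of $S$ has *degree at most $k$* if it can be written as a polynomial of that degree in the indicators $1(u\in S)$. A *$k$-density* is such a function $\phi$ with $\phi\ge0$ and $E\phi=1$. We write $E_\phi Z=E[\phi Z]$, and $P_\phi$ for the corresponding probability.

**Lemma 1.** $\mathcal D^k_{N,n}(\mathbf p)$ is nonempty if and only if

$$E_\phi\ell\ge-1\quad\text{for every $k$-density }\phi.\tag{5}$$

**Proof.** For $|F|=j\le n$,

$$E[\ell\mid F\subseteq S]=\frac{N-n}{N-j}\,a(F)=\frac{N-1}{N-j}\,h(F).\tag{6}$$

The indicators $1(F\subseteq S)$ with $|F|=k$ span the functions of degree at most $k$. Since we may list a sample in random order, (6) shows that a scheme exists exactly when some distribution on $n$-sets gives every such function $\phi$ the mean $E[(1+\ell)\phi]$. By Farkas' lemma, this happens exactly when $E[(1+\ell)\phi]\ge0$ for all nonnegative $\phi$ of degree at most $k$. $\Box$

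In this notation, (2) says that $\ell\ge-1$ everywhere.

Both (5) and $\rho$ are unchanged when $(S,n,a)$ is replaced by $(S^c,N-n,-a)$. This *complementation* replaces $p_u$ by $(1-np_u)/(N-n)$. It allows us to assume $n\le N/2$ when checking (5).

We will use two standard facts about $Y=y(S)$, where $\sum y_u=0$.

- Hoeffding [7, Theorem 4] showed that a convex function of $Y$ has no greater mean than under sampling with replacement. Since $e^z\le1+z+z^2$ for $|z|\le1$, this gives
$$Ee^{tY}\le\exp\Big(t^2f\sum_u y_u^2\Big)\quad\text{if }|t|\max|y_u|\le1.\tag{7}$$
- By Hájek's theorem [5], $Y/\mathrm{sd}(Y)$ is asymptotically standard normal along any sequence with $\max|y_u|/\mathrm{sd}(Y)\to0$.

## 3. A Class of Polynomial Designs

A $k$-density is itself a sampling design, and Lemma 1 asks how far its inclusion probabilities can be from $f$. In this section $1\le n\le N/2$, and $k\ge2$ is arbitrary.

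Let $I_1,\ldots,I_n,J_1,\ldots,J_n$ be an ordered simple random sample of size $2n$, with $S=\{I_j\}$ and $S'=\{J_j\}$. Let $W$ be the list of unordered pairs $\{I_j,J_j\}$, and let $x_j$ be the sign of $I_j-J_j$. Given $W$, the $x_j$ are independent fair signs, and each $1(u\in S)$ is either $0$ or $(1\pm x_j)/2$ for some $j$. So a function $\phi$ of degree at most $k$ becomes a polynomial of degree at most $k$ in $x$.

Put $\Delta_j=a_{I_j}-a_{J_j}$, which is $x_j$ times a function of $W$. For such a $\phi$ and any function $Z$ of $W$, orthogonality gives

$$E\Big[\phi\,Z\prod_{j\in A}\Delta_j\Big]=0\quad\text{if }|A|>k.\tag{8}$$

Under $P_\phi$, given the $I_j$, the $J_j$ are still an ordered simple random sample from $S^c$. In particular,

$$E_\phi\Big[\sum_j\Delta_j\,\Big|\,S\Big]=\frac{\ell}{1-f}.\tag{9}$$

**Lemma 2.** Let $\phi$ be a $k$-density and let $\pi_u=P_\phi[u\in S]$. Then

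$$\sum_u\frac{(\pi_u-f)^2}{(1-f)\{f+(1-2f)\pi_u\}}\le22k.\tag{10}$$

For $k=2$ the right side can be replaced by $4$.

**Proof.** Under $P_\phi$, given $W$, the signs have a density $\Phi$ of degree at most $k$ with respect to the uniform distribution on the cube. Let $\theta_j=E_\phi[x_j\mid W]$ and $\Lambda(x)=\sum\theta_jx_j$. Norms below refer to the uniform distribution.

If $k=2$, then $\Lambda(x)=\{\Phi(x)-\Phi(-x)\}/2$, so $\|\Lambda\|_1\le1$. Szarek's inequality $\|\Lambda\|_2\le\sqrt2\,\|\Lambda\|_1$ for linear forms in signs [15] gives $\sum\theta_j^2\le2$.

In general, hypercontractivity gives $\|\Lambda\|_q\le\sqrt q\,\|\Lambda\|_2$ for $q\ge2$, and $\|\Phi\|_2\le e^k\|\Phi\|_1=e^k$ [11, Theorems 9.21 and 9.22]. By Hölder's inequality,

$$\|\Lambda\|_2^2=\langle\Phi,\Lambda\rangle\le\|\Phi\|_1^{1-2/q}\|\Phi\|_2^{2/q}\|\Lambda\|_q\le e^{2k/q}\sqrt q\,\|\Lambda\|_2.$$

Taking $q=4k$ gives $\sum\theta_j^2\le4ek\le11k$.

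Now let $\xi_u=1(u\in S)-1(u\in S')$. Since $P_\phi[u\in S']=(1-\pi_u)f/(1-f)$,

$$E_\phi\xi_u=\frac{\pi_u-f}{1-f},\qquad P_\phi[\xi_u\ne0]=\frac{f+(1-2f)\pi_u}{1-f}.$$

The conditional mean $E_\phi[\xi_u\mid W]$ equals $\pm\theta_j$ if $u$ is in the $j$-th pair, and equals $0$ if $u$ is in no pair. By the Cauchy–Schwarz inequality, the $u$-th term of (10) is at most $E_\phi\big[E_\phi[\xi_u\mid W]^2\big]$. These bounds add up to $2E_\phi\sum_j\theta_j^2$. $\Box$

The denominators in (10) are at most $f+\pi_u$. With $L=\{u:\pi_u\le3f\}$, it follows that

$$\sum_{u\in L}(\pi_u-f)^2\le88kf,\qquad\sum_{u\notin L}(\pi_u-f)\le44k.\tag{11}$$

**Lemma 3.** Suppose $\sum y_u=0$, and put $B_k=(88kf\sum y_u^2)^{1/2}+44k\max|y_u|$. Then $E_\phi[y(S)^2]\le B_{k+2}^2$ for every $k$-density $\phi$.

**Proof.** Assume $y\ne0$ and write $Y=y(S)$. By (11), $|E_\phi Y|=|\sum y_u(\pi_u-f)|\le B_k$. Let $B=B_{k+2}$. Applying this bound, after normalization, to the nonnegative functions $\phi\,(B\pm Y)^2$ of degree at most $k+2$ gives $E_\phi[(B\pm Y)^2(B\mp Y)]\ge0$. Adding the two inequalities yields $2B\,E_\phi[B^2-Y^2]\ge0$. $\Box$

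## 4. Main results

We begin by identifying the cases in which (2) is the whole answer.

**Proposition 1.** Let $2\le k\le n<N$. The set of $\mathbf p$ with $\mathcal D^k_{N,n}(\mathbf p)\ne\emptyset$ equals the polytope (2) if and only if $k\ge\min\{n,N-n\}$.

**Proof.** We compare (5) with the condition $\ell\ge-1$, and may assume $n\le N/2$. If $k\ge n$, every function of $S$ has degree at most $k$, and the conditions agree.

If $k<n$, no $k$-density is concentrated on a single set $F$. Indeed, for a list $W$ pairing $F$ with a disjoint set, such a density is a nonzero multiple of $\prod(1\pm x_j)$, which has degree $n$. Take $a_u=-t/n$ on $F$ and $a_u=t/(N-n)$ off $F$, where $t>0$. Then $\ell\ge-t$, with equality only at $F$. By compactness, $\min_\phi E_\phi\ell=-\eta t$ for some $\eta<1$ not depending on $t$. For $t$ slightly above $1$, (5) holds and (2) fails. The corresponding $\mathbf p$ is a probability vector, since it is a marginal of the scheme produced in Lemma 1. $\Box$

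Next we treat bivariate marginals. Assume $2\le n\le N-2$, and assume the obvious necessary condition $np_u\le1$ for all $u$. Define

$$\beta=\frac{(N-2n)(N-1)}{(N-n)(N-2)},\qquad d_u=1+\beta h_u,\qquad \kappa(\mathbf p)=w\min_{c\in\mathbb R}\sum_u\frac{(h_u-c)^2}{d_u}.$$

Complementation leaves $d_u$ and $\kappa$ unchanged. For $n\le N/2$ we have $0\le\beta<1$, so the $d_u$ are always positive.

If $\beta=0$, then $\kappa=\rho^2$. Otherwise, carrying out the minimization shows that $\kappa\le1$ is equivalent to

$$\Big(\frac1N\sum_u\frac1{d_u}\Big)^{-1}\ge1-\beta^2\,\frac{N-n}{n(N-1)}.\tag{12}$$

As $N\to\infty$ with $n$ fixed, $\beta\to1$. Formally, (12) then asks that the *harmonic mean* of the numbers $Np_u$ be at least $1-1/n$. Condition (2) asks this of the *average of the $n$ smallest*.

**Theorem 1.** Let $2\le n\le N-2$ and $np_u\le1$ for all $u$.

(a) If $\mathcal D^2_{N,n}(\mathbf p)\neq\emptyset$, then $\kappa(\mathbf p)\le1$.

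(b) If $\kappa(\mathbf p)\le1$, then $\mathcal D^2_{N,n}\big(\tfrac15\mathbf p+\tfrac45\mathbf p^{(0)}\big)\ne\emptyset$.

**Proof.** We may assume $n\le N/2$. The minimizing $c$ satisfies $\sum(h_u-c)/d_u=0$. Since $h_u/d_u\le h_u$, we have $c\le0$. Put $r_u=h_u-c$.

(a) Let $\sum y_u=0$. Under a scheme satisfying (1), the sample total of $y$ has mean $f\sum y_uh_u$. The right side of (1), multiplied by $y_uy_v$ and summed over all $u,v$ including $u=v$, gives zero. So the second moment of the total is

$$\sum_u y_u^2\Big\{np_u-\frac{n(n-1)}{N-2}\Big(2p_u-\frac1{N-1}\Big)\Big\}=\frac{f^2}{w}\sum_ud_uy_u^2.$$

Since variances are nonnegative, $w(\sum y_uh_u)^2\le\sum d_uy_u^2$. For $y_u=r_u/d_u$, both sums equal $\kappa/w$, and hence $\kappa\le1$.

(b) Let $\phi$ be a $2$-density and put $s_u=\pi_u/f-1$, so that $s_u\ge-1$ and $\sum s_u=0$. With $b=(1-2f)/(1-f)=\beta(N-2)/(N-1)$, Lemma 2 reads

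$$\frac f{(1-f)^2}\sum_u\frac{s_u^2}{2+bs_u}\le4.$$

Because $2+\beta s_u\ge1$, we have $2+bs_u\le\frac N{N-1}(2+\beta s_u)$. Also $w=\frac{N-1}N\cdot\frac f{1-f}$, and $1+\beta r_u\ge d_u>0$. Therefore

$$w\sum_u\frac{s_u^2}{2+\beta s_u}\le4,\qquad w\sum_u\frac{r_u^2}{1+\beta r_u}\le\kappa\le1.$$

For $(r,s)=(r_u,s_u)$, clearing denominators verifies that

$$\frac{s^2}{2+\beta s}+\frac{r^2}{1+\beta r}+rs=\frac{(r+s+\beta rs)^2+r^2(1+\beta s)}{(2+\beta s)(1+\beta r)}\ge0.$$

Consequently,

$$E_\phi\ell=w\sum_u h_us_u=w\sum_u r_us_u\ge-5.$$

Passing to $\frac15\mathbf p+\frac45\mathbf p^{(0)}$ divides $\ell$ by $5$, and Lemma 1 applies. $\Box$

**Remark.** The factor $1/5$ cannot be raised above $1/2$. Fix $n$ and $0<t<1$, let $h_1=h_2=-t$, and let the other $h_u$ be equal. Then $\kappa\to0$ as $N\to\infty$. But if $h$ is multiplied by a factor exceeding $1/(2t)$, the value (1) for the pair $\{1,2\}$ is negative.

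For marginals of higher order, define

$$V_k=f\sum_u\min\{kh_u^2,\ |h_u|\},\qquad M_k=\max_{|F|\le k}\{-h(F)\}.$$

**Theorem 2.** Let $2\le k\le n\le N/2$, and let $\mathbf p$ be any probability vector.

(a) If $V_k+M_k\le10^{-3}$, then $\mathcal D^k_{N,n}(\mathbf p)\ne\emptyset$.

(b) If $\mathcal D^k_{N,n}(\mathbf p)\ne\emptyset$, then $V_k+M_k\le10^3$.

The case $n>N/2$, with $np_u\le1$, is covered by complementation if $k\le N-n$, and by Proposition 1 otherwise.

**Proof.** Write $V=V_k$ and $M=M_k$.

(a) Let $\phi$ be a $k$-density. We split $\sum(-h_u)(\pi_u-f)$ into three parts and use (11).

- Terms with $u\in L$ and $|h_u|\le1/k$ contribute at most $\sqrt{88V}$, by the Cauchy–Schwarz inequality.
- The other terms with $u\in L$ contribute at most $2V$, since $|\pi_u-f|\le2f$.
- For $u\notin L$, the numbers $(\pi_u-f)/44$ lie in $[0,1]$ and have sum at most $k$. They form a convex combination of indicators of sets of size at most $k$, so these terms contribute at most $44M$.

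Since $(N-1)/(N-n)\le2$, we get $-E_\phi\ell\le2(\sqrt{88V}+2V+44M)<1$, and Lemma 1 applies.

(b) Applying (5) and (6) to multiples of $1(F\subseteq S)$ gives $M\le1$. We show that $V\le729$, and may assume $V\ge1$.

Let $g_u$ be $kh_u$ truncated to $[-1,1]$, and let $Y=Y(S)=g(S)-Eg(S)$. Then $f\sum g_u^2\le kV$, and by (3), $E[\ell Y]=f\sum h_ug_u=V$. Put $q=2\lfloor k/2\rfloor$, so that $q\ge2k/3$. Taking $t=\pm1/(2\sqrt V)$ in (7) and using $|y|^q\le(q/(e|t|))^qe^{|ty|}$, we obtain

$$\|Y\|_q\le\frac{2q\sqrt V}{e}\,(2e^{k/4})^{1/q}\le2q\sqrt V.\tag{13}$$

Next we use a version of the zero bias coupling of Goldstein and Reinert [4]. For $u<v$, let $R$ be a uniform $(n-1)$-subset of the other $N-2$ individuals. Let $Y_{uv}$ be uniform on the interval between $Y(R\cup\{u\})$ and $Y(R\cup\{v\})$. Since $N\ell=\sum_{u\in S,\,v\notin S}(a_u-a_v)$, every polynomial $\psi$ satisfies

$$E[\ell\,\psi(Y)]=\frac{n(N-n)}{N^2(N-1)}\sum_{u<v}(a_u-a_v)(g_u-g_v)\,E\psi'(Y_{uv}).$$

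The coefficients are nonnegative, and taking $\psi(y)=y$ shows that they add up to $V$. Thus

$$E[\ell\,\psi(Y)]=V\,E\psi'(Y^*),\tag{14}$$

where $Y^*$ is a mixture of the $Y_{uv}$.

We can arrange that $|Y^*-Y|\le2$. Given $u,v$, choose $S\cap\{u,v\}$ with its usual distribution, and take both $R$ and $S\setminus\{u,v\}$ to be initial segments of one random ordering of the other individuals. Then $S$ differs from each of $R\cup\{u\}$ and $R\cup\{v\}$ by at most one exchange.

By (13), $\|Y^*\|_q\le B$, where $B=3q\sqrt V$. Let $A=3B-Y^*$, so that $\|A\|_q\ge2B\ge6q$. The Minkowski and Hölder inequalities give

$$E(3B-Y)^q\le(\|A\|_q+2)^q\le\tfrac32\|A\|_q^q,$$

$$3B\,EA^{q-1}=EA^q+E[A^{q-1}Y^*]\ge\tfrac12\|A\|_q^q.$$

The function $(3B-Y)^q$ is nonnegative and has degree at most $k$. By (5) and (14),

$$qV\,EA^{q-1}\le E(3B-Y)^q.$$

Together, the last three displays give $V\le9B/q=27\sqrt V$. $\Box$

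## 5. The Largest Sample Size

Let $\zeta_k$ be the largest zero of the polynomial of degree $\lfloor k/2\rfloor+1$ orthogonal to all lower degrees under the standard normal distribution. Thus $\zeta_2=\zeta_3=1$ and $\zeta_4=\zeta_5=\sqrt3$.

**Theorem 3.** Fix $k\ge2$. Consider a sequence of triples $(N,n,\mathbf p)$ with $k\le n<N$, $\max|a_u|\to0$, and $\rho\to\rho_0\in[0,\infty]$.

(a) If $\rho_0<1/\zeta_k$, then $\mathcal D^k_{N,n}(\mathbf p)$ is eventually nonempty.

(b) If $\rho_0>1/\zeta_k$, then it is eventually empty.

**Proof.** See Appendix.

The schemes in (a) satisfy (4) exactly. The assumption on $\max|a_u|$ cannot be omitted, as the vector in the Remark shows when $t>1/2$.

**Corollary 1.** Fix $k\ge2$, and let $n_k$ be the largest $n<N$ with $\mathcal D^k_{N,n}(\mathbf p)\ne\emptyset$. Put $\varepsilon=\max|h_u|$ and $\Sigma=\sum h_u^2$. Along any sequence of nonuniform probability vectors with $\varepsilon\to0$ and $\varepsilon/\Sigma\to0$,

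$$\frac{n_k}{N-n_k}\sim\frac1{\zeta_k^2\Sigma},\qquad\text{and hence}\qquad n_k\sim\frac N{1+\zeta_k^2\Sigma}.$$

**Proof.** Fix $t>0$ and take $n=\lfloor Nt/(t+\Sigma)\rfloor$. Since $\Sigma\le N\varepsilon^2$, the quantities $N$, $N/\Sigma$ and $N\Sigma$ all tend to infinity, and therefore so do $n$ and $N-n$. It follows that

$$\frac n{N-n}\sim\frac t\Sigma,\qquad\rho^2\to t,\qquad\max|a_u|\sim\varepsilon\Big(1+\frac t\Sigma\Big)\to0.$$

Apply Theorem 3 with $t$ on either side of $\zeta_k^{-2}$, and use monotonicity in $n$. $\Box$

## 6. Sampling Beyond the Polytope

The preceding existence proofs use duality and do not supply an efficient way to sample. For $k=2$, the pairing of Section 3 gives an algorithm: draw two disjoint simple random samples, and toss one biased coin to choose between them. The bias is a complex Riesz product, a device from the theory of lacunary series [13].

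1. Draw an ordered simple random sample $I_1,\ldots,I_n,J_1,\ldots,J_n$.
2. Compute
$$\gamma=e^{-1/2}\,\mathrm{Im}\prod_{j=1}^n\Big(1+i\sqrt e\,(N-1)(p_{I_j}-p_{J_j})\Big).$$
3. Return $(I_1,\ldots,I_n)$ with probability $(1+\gamma)/2$, and $(J_1,\ldots,J_n)$ otherwise.

Steps 2 and 3 take $O(n)$ arithmetic operations, however many distinct $p_u$ there are.

**Theorem 4.** If $2\le n\le N/2$ and $e\,n(N-1)^2(p_{(N)}-p_{(1)})^2\le1$, then $|\gamma|\le1$ and the output has a distribution in $\mathcal D^2_{N,n}(\mathbf p)$.

**Proof.** The bound on $\gamma$ follows from $|1+iz|\le e^{z^2/2}$ for real $z$. Interchanging the two samples changes the sign of $\gamma$, so a function $\phi$ of the returned set has mean $E[(1+\gamma)\phi(S)]$.

Since $(N-1)(p_{I_j}-p_{J_j})=(1-f)\Delta_j$, the variable $\gamma$ equals $(1-f)\sum\Delta_j$ plus multiples of products of three or more distinct $\Delta_j$. If $\phi$ has degree at most two, (8) and (9) show that its mean is $E[(1+\ell)\phi]$. The output is exchangeable, so (1) follows from (6). $\Box$

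**Example.** Let $N\ge20{,}000$ be even, with $Np_u=1.01$ for half the population and $Np_u=0.99$ for the rest. Condition (2) requires $n\le99$. The algorithm works for every $2\le n\le919$. Here $\kappa=\rho^2$, so Theorem 1 excludes $n\ge10{,}000$.

For all of these schemes, not replacing is at least as good as replacing, in agreement with [10]. Indeed, covariances are unchanged by centering $y$, and for $\sum y_u=0$, (1) gives

$$\mathrm{Cov}(y_{I_1},y_{I_2})\le-\frac2{N-2}\sum_u\Big(p_u-\frac1{2(N-1)}\Big)y_u^2\le0.$$

## 7. Conclusions.

A fully affine scheme exists when the minimum of $\ell$ is at least $-1$. When the individual contributions to $\ell$ are small, the threshold for affine bivariate marginals is instead reached when the standard deviation of $\ell$ is $1$. This is why the sample size can grow from $1/\varepsilon$ to $1/\varepsilon^2$. Theorem 2 describes, up to constants, all the orders of marginals in between.

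Apart from the cases in Proposition 1, we have not given an exact criterion for finite $N$. The best factor in Theorem 1(b) lies between $1/5$ and $1/2$, and remains to be determined. It would also be useful to have a sampler as simple as that of Section 6 that reaches the threshold of Theorem 3.

## Appendix.

**Proof of Theorem 3.** We check (5), and may assume $n\le N/2$. Then $f\sum a_u^2\le2\rho^2$. Let $\varphi$ be the standard normal density, let $m=\lfloor k/2\rfloor+1$, and let $H_m$ be the Hermite polynomial whose largest zero is $\zeta=\zeta_k$. Its smallest zero is $-\zeta$.

(b) Condition (5) is preserved when $a$ is scaled down, so we may assume $\rho_0<\infty$. Put $P(z)=\{H_m(z)/(z+\zeta)\}^2$, a nonnegative polynomial of degree at most $k$. Orthogonality gives $\int(z+\zeta)P\varphi=0$. By Hájek's theorem and (7), all moments of $\ell/\rho$ converge to those of the standard normal distribution. Hence

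$$E[(1+\ell)P(\ell/\rho)]\to\int(1+\rho_0z)P\varphi=(1-\rho_0\zeta)\int P\varphi<0,$$

and (5) eventually fails.

(a) It suffices to prove that every sequence of $k$-densities satisfies

$$\liminf E_\phi\ell\ge-\zeta\rho_0.\tag{15}$$

If $\rho_0=0$, this follows from Lemma 3. Suppose $\rho_0>0$. Then $n\to\infty$, since $\rho^2\le n\max a_u^2$.

By Lemma 3, $E_\phi\ell^2$ is bounded. Starting from any subsequence, we can therefore pass to a further one along which $f\to f_0\le1/2$, the law of $\ell$ under $P_\phi$ converges to that of a random variable $X$, and $E_\phi\ell\to EX$. Put

$$\tau=\lim f\sum_u a_u^2=\frac{\rho_0^2}{1-f_0},\qquad T=\sum_j\Delta_j.$$

Limits of random quantities below are in $P_\phi$-probability.

*Step 1: $\sum\Delta_j^2\to2\tau$.* Apply Lemma 3 to the centered version of the vector $(a_u^2)$. Since $f\sum a_u^4\to0$ and $\max a_u^2\to0$, we obtain $\sum_ja_{I_j}^2\to\tau$.

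Now condition on $I_1,\ldots,I_n$. The sum $\sum_j a_{J_j}^2$ has conditional mean

$$\mu=\frac f{1-f}\Big(\sum_ua_u^2-\sum_ja_{I_j}^2\Big)\to\tau$$

and conditional variance at most $\mu\max a_u^2\to0$. The sum $\sum_ja_{I_j}a_{J_j}$ has conditional mean $-\ell^2/(N-n)\to0$ and conditional variance at most

$$\frac{N-n}{N-n-1}\,\max_u a_u^2\,\sum_ja_{I_j}^2\to0.$$

The claim follows.

*Step 2: the limit of $T$.* Given $S$, the variable $T$ is $\ell$ minus the total of a simple random sample from $S^c$. Its conditional mean is $\ell/(1-f)$ by (9), and its conditional variance is

$$\frac{N-2n}{N-n-1}\Big(\mu-\frac{n\ell^2}{(N-n)^2}\Big)\to\tau',\qquad\text{where }\tau'=\frac{1-2f_0}{1-f_0}\,\tau.$$

Along any deterministic sequence of sets $S$ for which this variance tends to $\tau'$, the centered conditional law tends to $N(0,\tau')$. This is Hájek's theorem if $\tau'>0$, and Chebyshev's inequality if $\tau'=0$. So the centered conditional characteristic function converges in probability, and

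$$E_\phi e^{itT}\to e^{-\tau't^2/2}\,Ee^{itX/(1-f_0)}.\tag{16}$$

*Step 3: the law of $X$.* The event $G=\{\sum\Delta_j^2\le3\tau\}$ depends only on $W$, and $P_\phi[G]\to1$. By (8),

$$Q(t)=E_\phi\Big[1_G\prod_j(1+it\Delta_j)\Big]$$

is a polynomial of degree at most $k$. For fixed real $t$, the product has modulus at most $e^{3\tau t^2/2}$ on $G$, and there it equals

$$\exp\Big(itT+\frac{t^2}2\sum_j\Delta_j^2+O(\max|a_u|)\Big).$$

Since $2\tau-\tau'=\rho_0^2/(1-f_0)^2$, Step 1 and (16) give

$$Q(t)\to\exp\Big(\frac{\rho_0^2t^2}{2(1-f_0)^2}\Big)\,Ee^{itX/(1-f_0)}.$$

A pointwise limit of polynomials of degree at most $k$ is again such a polynomial. Thus the characteristic function of $X/\rho_0$ is $e^{-t^2/2}$ times a polynomial of degree at most $k$. By Fourier inversion, $X/\rho_0$ has density $P\varphi$ for some nonnegative polynomial $P$ of degree at most $k$.

*Step 4: the mean of $X$.* Being nonnegative, $P$ has even degree, so its degree is at most $2m-2$. Gauss quadrature for $\varphi$ at the zeros of $H_m$ has positive weights and is exact through degree $2m-1$. All its nodes are at least $-\zeta$, so $\int(z+\zeta)P\varphi\ge0$. This says that $EX\ge-\zeta\rho_0$, which proves (15). $\Box$
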